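# Learning the super-uniformity reward in online multiple testing, and the sharp price of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multiple testing procedures lose power when the null $p$-values are conservative. The known remedies require either the null distributions or some form of independence. We introduce a reward that is learned from the observed $p$-values and requires neither. It gives finite-sample control of the family-wise error rate (FWER) and of the false discovery rate (FDR) in two settings: positively dependent null $p$-values, including Fisher's exact tests with shared controls, and arbitrarily dependent sequential $p$-values built from test martingales with bounded relative jumps.

In effect, the number $t$ of tests is replaced by an empirical effective number $\hat m_t\le t$. Our main result determines the price of this replacement. Levels proportional to $1/(\hat m_tL(\hat m_t))$ can be valid under independence if and only if $\sum_n1/L(2^n)<\infty$. In each dependent setting, the condition is $\sum_n n/L(2^n)<\infty$. Under unrestricted dependence, no $L$ suffices. When hypotheses arrive in random order, our FDR procedure also matches the best threshold chosen by an oracle that knows the true nulls, up to a polylogarithmic factor on the $p$-value scale.

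## 1. Introduction

### 1.1 Background

In online multiple testing, hypotheses $H_1,H_2,\dots$ are decided one after the other, without knowledge of those still to come. The basic way to control the FWER is the online Bonferroni procedure (OB), which tests $H_t$ at level $\alpha\gamma_t$ with $\sum_t\gamma_t\le1$ (Foster and Stine, 2008). It is valid under any dependence, but it charges every test in full. This is wasteful for rare events, for one-sided hypotheses far from their boundary, and for tests that largely repeat one another.

Döhler, Meah and Roquain (2021), hereafter DMR, recover part of this waste when bounds $F_t$ on the null distribution functions are known. A test at level $\alpha_t$ is charged only $F_t(\alpha_t)$. The difference, called the super-uniformity reward (SUR), goes to later tests. DMR list dependence and non-marginal FDR control among their open problems. We ask how much reward can be collected when the null distributions are unknown and the tests are dependent.

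### 1.2 Existing literature on online testing under dependence

For the FDR, the LOND procedure of Javanmard and Montanari (2015) is valid under positive dependence, and its reshaped version is valid under any dependence (Zrnic et al., 2021). Further procedures for arbitrary dependence use e-values (Xu and Ramdas, 2024; Fischer, Xu and Ramdas, 2024; Xu et al., 2026). Sandoval et al. (2026) apply this approach to continuously monitored experiments with a shared control. These procedures are not designed to benefit from conservative nulls.

Discarding procedures do benefit from them (Tian and Ramdas, 2019, 2021; Fischer, Bofill Roig and Brannath, 2024). Their guarantees require independence, or local dependence with known lags. A control group shared by all tests satisfies neither. Jankovic et al. (2024) allow dependent statistics, with asymptotic guarantees.

Offline, permutation methods adapt to the joint null distribution under an invariance assumption (Meinshausen et al., 2011). The preprint arXiv:2612.26661 shows that a common filtration restricts the dependence between sequential $p$-values, and uses this to merge them.

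### 1.3 Super-uniformity and the effective number of tests

Let $N_t(y)=\#\{s<t:p_s\le y\}$. Independent uniform $p$-values give $N_t(y)\approx ty$. This suggests the *effective number of tests*

$$\hat m_t=\min_{i\ge0}\,2^i\big(1+N_t(2^{-i})\big)\le t. \tag{1}$$

For independent $p$-values with distribution function $y^2$, $\hat m_t$ is of order $\sqrt t$. If all $p$-values equal a single uniform variable, $\hat m_t$ stays bounded. Thus $\hat m_t$ reflects both super-uniformity and redundancy. The question is whether a procedure may act as if only $\hat m_t$ tests had been run.

### 1.4 Contributions of the paper

- We construct learned SUR (LSUR) procedures that control the FWER (Theorems 3.1 and 3.2) and the FDR (Theorem 4.1) in two dependent settings. Under positive dependence, one version uniformly dominates OB (Corollary 3.1).
- We determine the worst-case FWER of every *counting rule*, as defined in Section 3.4, up to a universal constant (Theorem 3.3).
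- We deduce the price of using $\hat m_t$ (Theorem 3.4 and Table 1). Dependence costs exactly one additional logarithm.
- We prove finite-sample comparisons with oracle thresholds (Proposition 3.2 and Theorem 4.2). For rare events, the reward can divide the number of events needed for a discovery by an unbounded factor (Section 5).

| Null $p$-values | Necessary and sufficient condition | Order of $L$ that suffices | Order that fails |
|---|---|---|---|
| Independent, uniformly conservative | $\sum_n1/L(2^n)<\infty$ | $\log^{1+\varepsilon}$ | $\log$ |
| Positively dependent | $\sum_nn/L(2^n)<\infty$ | $\log^{2+\varepsilon}$ | $\log^2$ |
| Sequential, any dependence | $\sum_nn/L(2^n)<\infty$ | $\log^{2+\varepsilon}$ | $\log^2$ |
| Unrestricted dependence | never valid | none | all |

*Table 1. Validity of the levels $c/(\hat m_tL(\hat m_t))$ for some $c>0$.*

All proofs are in Appendix A.

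### 1.5 Relation to discarding and data splitting

Keeping only the $p$-values below a threshold, and rescaling them, is due to Ellis et al. (2020) and Zhao et al. (2019). The online version is the Discard-Spending rule of Tian and Ramdas (2021). Our procedure is a slightly corrected mixture of such rules over all dyadic thresholds. Our contribution is its online validity under dependence, including for discrete tests, together with the matching lower bound.

Three other ideas are borrowed. Ellis et al. (2020) saw that positive dependence should help discarding, and proved this offline in special cases. Varying one statistic while conditioning on the rest follows Fithian and Lei (2022). Our sequential argument can be read as the data splitting of Cox (1975), carried out at stopping times.

## 2. Preliminaries

### 2.1 Setting, procedure and assumptions

Let $\mathcal H_0$ be the nonrandom set of true nulls. The decision on $H_t$ may use $p_1,\dots,p_t$.

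Each test has a nondecreasing *reference function* $F_t$ with $0\le F_t(y)\le y$. For a continuous test, $F_t(y)=y$. For a discrete test, $F_t(y)$ is the largest attainable $p$-value not exceeding $y$, or $0$ if there is none. For a conditional test, $F_t$ depends on the margins and is random. We use $F_t$ only for rounding within test $t$, and it may be far from the true distribution of $p_t$.

**Assumption (P): positive dependence.** For each $t\in\mathcal H_0$, we have $F_t(1)=1$, and $F_t$ is a function of a random element $Z_t$, possibly defined on an enlarged probability space, such that:

- **(P1)** $G_t(x)=\mathbf P(p_t\le x\mid Z_t)$ satisfies $F_t(y)G_t(x)\le xG_t(y)$ for $0\le x\le y\le1$;
- **(P2)** given $Z_t$, each $p_s$ with $s\in\mathcal H_0$ and $s<t$ is a nondecreasing function of $p_t$.

Taking $y=1$ gives $G_t(x)\le x$. When $F_t(y)=y$, (P1) says that $G_t(x)/x$ is nondecreasing, which is the usual *uniform conservativeness*. Nothing is assumed about the false nulls.

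Assumption (P) holds if the null $p$-values are uniform and positively regression dependent among themselves, in the sense of Benjamini and Yekutieli (2001). Indeed, a stochastically increasing family of laws on $[0,1]^d$ with a real index is the family of marginals of a process with nondecreasing paths (Kamae and Krengel, 1978). One takes this process as $Z_t$. The following examples are checked directly in Appendix A.4.

**Example 2.1 (shared controls).** Control outcomes are i.i.d. Bernoulli$(\theta_0)$. Test $t$ compares an independent count $A_t\sim\mathrm{Bin}(n_t,\theta_t)$ with the number $B_t$ of events in a fixed finite set of controls. These sets may overlap in any way. The one-sided Fisher tests of $H_t:\theta_t\le\theta_0$ satisfy (P).

**Example 2.2 (overlapping endpoints).** Treated and control cases form independent Poisson processes with intensities $\Lambda_1,\Lambda_0$. An endpoint is any set $E_t$ of positive finite intensities, with treated count $A_t$ and control count $B_t$. The binomial tests of $H_t:\Lambda_1(E_t)\le\Lambda_0(E_t)$, with $p_t=\mathbf P(\mathrm{Bin}(A_t+B_t,1/2)\ge A_t)$, satisfy (P).

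**Example 2.3 (Gaussian means).** One-sided tests of $\mu_t\le0$, based on jointly Gaussian statistics with unit variances and unknown nonnegative correlations, satisfy (P).

Two-sided questions can be handled by running the two one-sided families at level $\alpha/2$.

Our second setting places no restriction on the sign of the dependence. Experiments now run concurrently in calendar time $\tau\ge0$, with a common right-continuous filtration. Discrete time is included by taking piecewise constant paths.

**Assumption (S): sequential $p$-values.** Experiment $t$ is launched at a stopping time $\sigma_t$, and finitely many experiments are launched by any time. It has an adapted nonnegative càdlàg process $M_t$, equal to $1$ on $[0,\sigma_t]$. For $t\in\mathcal H_0$, $M_t$ is a supermartingale and
$$M_t(\tau)\le\kappa_t\sup_{v<\tau}M_t(v),\qquad \tau>0,$$
for a known constant $\kappa_t\ge1$.

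Under (S), all quantities are evaluated at the current time $\tau\ge\sigma_t$, with
$$p_t=\frac1{\sup_{v\le\tau}M_t(v)},\qquad F_t(y)=\frac y{\kappa_t},\qquad N_t(y)=\#\{s\ne t:\sigma_s\le\tau,\ p_s\le y\}.$$
The count now includes all other launched experiments. A hypothesis is rejected as soon as the rejection condition holds.

**Example 2.4.** Subjects are assigned to two arms by fair coin flips, and each reports any set of events. Let $H_t$ state that, given the past, event $t$ is equally likely in both arms. With current counts $A,B$, put $M_t=2^{A+B}A!\,B!/(A+B+1)!$. A new event multiplies $M_t$ by $2(A+1)/(A+B+2)$ or by $2(B+1)/(A+B+2)$, with equal probabilities under $H_t$. Hence (S) holds with $\kappa_t=2$, whatever the dependence between events.

### 2.2 Error rates and power

Let $\mathcal R(T)$ be the set of rejections up to time $T$, and let $\mathrm{FDP}(\mathcal R)=|\mathcal R\cap\mathcal H_0|/(1\vee|\mathcal R|)$. The FWER is the probability that a true null is ever rejected. For the FDR we bound $\mathbf E\sup_T\mathrm{FDP}(\mathcal R(T))$, which gives control at every fixed or random time.

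The true discovery proportion (TDP) is the fraction of false nulls that are rejected. As in DMR, a procedure *uniformly dominates* another if it always makes all of the latter's rejections.

For power statements, we say that test $t$ has *granularity* $\kappa\ge1$ if $F_t(y)\ge y/\kappa$ for all $y\in[p_t,1]$. One may take $\kappa=1$ for a continuous test and $\kappa=\kappa_t$ under (S). For a discrete test, one may take the largest ratio of consecutive attainable $p$-values.

### 2.3 Spending arrays and rewarded $p$-values

A *spending array* is a family $w_i(\ell)\ge0$, for $i\ge0$ and $\ell\ge1$, that is nonincreasing in $\ell$ and has total sum at most $1$. The entry $w_i(\ell)$ is the wealth reserved for the $\ell$-th $p$-value to fall below $2^{-i}$.

**Definition 2.1.** The *rewarded $p$-value* is
$$q_t=\frac{p_t}{W_t(p_t)},\qquad W_t(x)=\sum_{i\ge0}\big(F_t(2^{-i})-x\big)_+\,w_i\big(1+N_t(2^{-i})\big), \tag{2}$$
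with $q_t=\infty$ if $W_t(p_t)=0$. The procedure LSUR-OB rejects $H_t$ when $q_t\le\alpha$.

Since $W_t$ is continuous and nonincreasing, this is a thresholding rule. Its critical value solves $x=\alpha W_t(x)$.

For nondecreasing $L:[1,\infty)\to[1,\infty)$, grouping $\ell$ into dyadic blocks gives
$$\frac12\sum_{n\ge0}\frac{n+1}{L(2^{n+1})}\ \le\ \sum_{i\ge0}\sum_{\ell\ge1}\frac1{\ell L(2^i\ell)}\ \le\ \sum_{n\ge0}\frac{n+1}{L(2^n)}. \tag{3}$$
Hence, for $\varepsilon>0$ and with $\zeta$ the Riemann zeta function,
$$w_i(\ell)=\frac1{\ell L_\varepsilon(2^i\ell)},\qquad L_\varepsilon(m)=\zeta(1+\varepsilon)(1+\log_2m)^{2+\varepsilon},$$
is a spending array. We call it the *standard array*.

## 3. Online FWER control

### 3.1 Warming-up: the original reward with a shared control

The rewarded Bonferroni procedure of DMR, with a rectangular kernel of bandwidth $h$, uses
$$\alpha_T=\alpha\gamma_T+\frac1h\sum_{t=1\vee(T-h)}^{T-1}\big(\alpha_t-F_t(\alpha_t)\big). \tag{4}$$
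It is valid under any dependence when the $F_t$ are deterministic. For Fisher's test they depend on the margins. This is harmless for independent tables, where one can condition on all margins at once, but a shared control breaks the argument.

**Proposition 3.1.** *In Example 2.1, suppose that all tests use the same $n$ controls, that $n_t=n$, and that $\theta_t=\theta_0\in(0,1)$ for all $t$. If $\binom{2n}{n}^{-1}\le\alpha\gamma_1/h$, then (4), run with the conditional null distributions, has FWER at least $(1-\theta_0)^n$.*

This bound tends to $1$ as $\theta_0\to0$. The effect also appears at ordinary sizes. With $\alpha=0.05$, $h=1$, $\gamma_t=t^{-1.6}/\zeta(1.6)$, $n=100$ and $\theta_0=0.01$, the FWER after 1000 tests exceeds $0.35$.

The cause is that a control group with few events makes the current $p$-value small while making the earlier tests look cheap. Our reward reacts in the opposite way, because small earlier $p$-values lower the current level.

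### 3.2 Learned reward under positive dependence

**Theorem 3.1.** *Under (P), for every spending array,*
$$\sum_{t\in\mathcal H_0}\mathbf P(q_t\le a)\le a\qquad\text{for all }a>0. \tag{5}$$
*In particular, LSUR-OB controls the FWER at level $\alpha$.*

Suppose the array puts a nonincreasing sequence $\gamma$ on a single threshold $y$. The critical value is then $\alpha F_t(y)\gamma_\ell/(1+\alpha\gamma_\ell)$, where $\ell=1+N_t(y)$. Thus Discard-Spending extends to positive dependence and to discrete tests, after rounding $y$ and dividing by $1+\alpha\gamma_\ell$.

The reward can also be collected without giving up any discovery of OB.

**Corollary 3.1.** *Let $\alpha'=\alpha-1+\prod_t(1-\alpha\gamma_t)$, which is positive if at least two $\gamma_t$ are positive. Under (P), the procedure that rejects $H_t$ when $p_t\le\alpha\gamma_t$ or $q_t\le\alpha'$ controls the FWER at level $\alpha$ and uniformly dominates OB.*

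### 3.3 Learned reward for sequential $p$-values

**Theorem 3.2.** *Under (S), for every spending array, (5) holds with $q_t$ replaced by its infimum over calendar time. In particular, the continuously monitored LSUR-OB controls the FWER at level $\alpha$.*

For example, take $\kappa_t=1$, $w_i(1)=1/((i+1)(i+2))$, and all other entries zero. If every other $p$-value exceeds $2^{-i}$, then $H_t$ is rejected as soon as
$$p_t\le\frac{\alpha\,2^{-i}}{(i+1)(i+2)+\alpha}.$$
The second smallest $p$-value takes the place of the Bonferroni factor. The number of experiments does not appear, although their dependence is arbitrary.

### 3.4 The sharp price of dependence

A spending array divides the wealth both over thresholds and over ranks. We now show that this double division cannot be avoided.

Let $\varphi_i(\ell)\in[0,\infty)$ be nonincreasing in $\ell$. The *counting rule* $\mathcal A^\varphi$ rejects $H_t$ if
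$$p_t\le\varphi_i\big(1+N_t(2^{-i})\big)\quad\text{for some }i\ge0.$$
Put $S(\varphi)=\sum_{i,\ell}2^i\varphi_i(\ell)$. Let $\mathcal M_P$ be the class of models satisfying (P) with $F_t(y)=y$. Let $\mathcal M_S$ be the class satisfying (S) with $\kappa_t=1$.

**Theorem 3.3.** *Let $V(\varphi)$ be the supremum of the FWER of $\mathcal A^\varphi$ over $\mathcal M_P$, or over $\mathcal M_S$. In both cases:*

1. *if $S(\varphi)<1$, then $V(\varphi)\le S(\varphi)/(1-S(\varphi))$;*
2. *$V(\varphi)\ge\min(1,S(\varphi))/1300$;*
3. *if $S(\varphi)=\infty$, then $V(\varphi)=1$.*

*The lower bounds use only models in which all nulls are true and all (final) $p$-values are uniform.*

The lower bounds therefore apply to any procedure that makes at least the rejections of $\mathcal A^\varphi$. They also apply to the FDR. In particular, the thresholds of a counting rule with small worst-case FWER come from a spending array, up to a universal constant.

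Fix $\alpha\in(0,1)$ and a nondecreasing $L:[1,\infty)\to[1,\infty)$. Call $L$ *affordable* for a class of models if, for some $c>0$, the levels
$$\alpha_t=\frac{c}{\hat m_tL(\hat m_t)} \tag{6}$$
control the FWER at level $\alpha$ over that class.

**Theorem 3.4.**

1. *For independent, uniformly conservative null $p$-values, $L$ is affordable if and only if $\sum_n1/L(2^n)<\infty$.*
2. *For $\mathcal M_P$, and for $\mathcal M_S$, $L$ is affordable if and only if $\sum_nn/L(2^n)<\infty$.*
3. *For uniform null $p$-values with unrestricted dependence, no $L$ is affordable.*

*When $L$ is not affordable, the worst-case FWER of (6) equals $1$ for every $c>0$.*

The condition in part 1 is the one OB already needs for $\gamma_t\propto1/(tL(t))$ to be summable. Under independence, learning the reward thus costs only a constant. In the two dependent settings, it costs one more logarithm.

### 3.5 Comparison with an oracle

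**Proposition 3.2.** *Use the standard array, and let test $t$ have granularity $\kappa$.*

1. *LSUR-OB rejects $H_t$ if $p_t\le\alpha/(4\kappa\hat m_tL_\varepsilon(2\hat m_t))$.*
2. *Suppose that at most $s\ge1$ of the nulls so far are false, and that all true nulls so far have $p$-values above $x\in(0,1]$. Then LSUR-OB rejects $H_t$ if $p_t\le\alpha x/(4\kappa sL_\varepsilon(2s/x))$.*

In part 2, $x$ may depend on the data. It may also be the fixed threshold of an oracle that knows the joint null distribution and controls the FWER at level $\delta$. The condition on the true nulls then holds with probability at least $1-\delta$. The factor $s$ matters when there are many signals, and the next section removes it for the FDR.

## 4. Online FDR control

### 4.1 Rewarded LOND

Use the standard array, and put $\beta(r)=\sum_{k\le r}1/L_\varepsilon(k)$, so that $\beta(r)\ge r/L_\varepsilon(r)$. A finite set $\mathcal R$ is *self-consistent* if $q_t\le\alpha\beta(|\mathcal R|)$ for all $t\in\mathcal R$.

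**Definition 4.1.** LSUR-LOND rejects $H_t$ when $q_t\le\alpha\beta(1+|\mathcal R(t-1)|)$. Under (S), it rejects at each time the largest self-consistent set, computed from the running infima of the $q_t$.

In both cases the rejection sets are nested and self-consistent.

**Theorem 4.1.** *Under (P) or (S), LSUR-LOND satisfies $\mathbf E\sup_T\mathrm{FDP}(\mathcal R(T))\le\alpha$.*

Given (5), this follows from the reshaping argument of Blanchard and Roquain (2008). Armstrong (2022) observed that validity on average, as in (5), suffices for such arguments. Fischer, Xu and Ramdas (2024) showed that self-consistency controls the supremum over time.

### 4.2 Comparison with an oracle

Fix $m$ observed $p$-values of granularity $\kappa$, of which $s\ge1$ belong to false nulls. Let $R_x$ count the $p$-values at most $x$, and let $S_x$ count those among them that belong to false nulls. Define
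$$\mathrm{TDP}^*=\sup\{S_x/s:\ R_x-S_x\le\alpha R_x\},\qquad \Delta(K)=\sup_x\frac{S_x-S_{x/K}}s,$$
where $x\in(0,1]$ and $\sup\emptyset=0$.

Here $\mathrm{TDP}^*$ is the power of the best threshold with FDP at most $\alpha$, chosen with knowledge of all the data and of $\mathcal H_0$. The quantity $\Delta(K)$ is the largest fraction of signals whose $p$-values lie in a window of ratio $K$.

**Theorem 4.2.** *Let $\eta\in(0,1)$ and $K=4\kappa L_\varepsilon(2m^2)^2/(\alpha\eta)$. If the hypotheses arrive in uniformly random order, then LSUR-LOND satisfies*
$$\mathbf E\,\mathrm{TDP}\ \ge\ \mathrm{TDP}^*-\Delta(K)-\frac\eta{1-\alpha},$$
*where the expectation is over the order. Under (S), the bound holds without expectation or random order, at any time when $m$ experiments have been launched.*

The procedure uses neither $m$ nor $\eta$. It is asymptotically as powerful as the oracle whenever $\kappa$ is at most polylogarithmic and no polylogarithmic window holds a nonvanishing fraction of the signals.

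**Example 4.1.** Take Gaussian statistics with common correlation $\rho\in[0,1)$, in random order. Let $\lfloor m^{1-b}\rfloor$ of them have mean $r\sqrt{2\log m}$, and let the others have mean $-\theta\sqrt{2\log m}$. Here $0<b<1$, $r>0$ and $\theta\ge0$. The power of LSUR-LOND tends to $1$ if
$$r+\theta>\sqrt{(1-\rho)b}.$$
In contrast, even the offline Benjamini–Hochberg procedure has power at most $\alpha+o(1)$ when $r<\sqrt b$.

## 5. LSUR procedures for discrete tests

Consider $m$ independent treated counts $A_t$ and one independent control count $B\sim\mathrm{Poisson}(1)$. Suppose that $A_t\sim\mathrm{Poisson}(1)$ under the null and that the number of signals is bounded. This is a case of Example 2.2.

**Proposition 5.1.** *Fix $\delta>0$. With probability tending to $1$ as $m\to\infty$, LSUR-OB with the standard array rejects every signal with*
$$A_t\ge(1+\delta)\frac{\log m}{\log\log m}.$$

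The largest null count is itself $(1+o_{\mathbf P}(1))\log m/\log\log m$. To first order, the procedure therefore detects any count that stands above the nulls. Since $p_t\ge2^{-A_t-B}$, any level of order $1/m$ requires $A_t\ge\log_2m-O_{\mathbf P}(1)$. The reward divides the required number of events by a factor of order $\log\log m$.

**Remark 5.1.** In Examples 2.1 and 2.2, one may screen on the treated count instead. In (2), replace $N_t(2^{-i})$ by $\#\{s<t:A_s\ge i\}$. Replace $F_t(2^{-i})$ by the reference probability $\lambda_{t,i}$ of $\{A_t\ge i\}$ given the margin.

Given $Z_t$, this event equals $\{p_t\le\lambda_{t,i}\}$, we have $F_t(\lambda_{t,i})=\lambda_{t,i}$, and every $A_s$ is nonincreasing in $p_t$. The proof of Theorem 3.1 therefore applies with $y_i=\lambda_{t,i}$. A test with fewer than $i$ treated events then costs nothing in row $i$ of the array. This is an online form of the testability idea of Tarone (1990).

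## 6. Discussion

### 6.1 Conclusion

Known null distributions and independence are both unnecessary for a super-uniformity reward. Positive dependence is enough, and so is sequential data collection with bounded relative jumps. In both cases the price is one more logarithm than under independence, and this price cannot be reduced.

### 6.2 Another viewpoint

DMR charge each test an amount fixed before its outcome is seen. In our proofs, a test pays afterwards, and only at the thresholds that its $p$-value has passed. A conservative test rarely passes the small thresholds, so it pays little. Assumptions (P) and (S) each ensure that the expected payment covers the probability of a false rejection.

### 6.3 Future directions

Our optimality statements concern counting rules and the procedures that dominate them. We do not claim optimality for each data distribution, nor that the power of the logarithm in Theorem 4.2 is the best possible.

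The logarithmic factors are also large in moderate problems. An array supported on a few thresholds may be preferable there, and we have not studied this choice numerically. Finally, it would be useful to combine the learned reward with adaptation to the proportion of true nulls. Such adaptation raises the level after small $p$-values, which reverses the monotonicity used in Theorem 3.1.

## References

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Döhler, S., Meah, I. and Roquain, E. (2021). Online multiple testing with super-uniformity reward. arXiv:2110.01255.

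*E-processes in a common filtration: a dependence structure for merging p-values* (2026). arXiv:2612.26661.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21.

Fischer, L., Bofill Roig, M. and Brannath, W. (2024). The online closure principle. *Ann. Statist.* 52.

Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini–Hochberg procedure. arXiv:2407.20683.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B* 70.

Jankovic, V., Fischer, L. and Brannath, W. (2024). Asymptotic online FWER control for dependent test statistics. arXiv:2401.09559.

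Javanmard, A. and Montanari, A. (2015). On online control of false discovery rate. arXiv:1502.06197.

Kamae, T. and Krengel, U. (1978). Stochastic partial ordering. *Ann. Probab.* 6.

Meinshausen, N., Maathuis, M. H. and Bühlmann, P. (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* 39.

Sandoval, R. J., Arbour, D., Feller, A. and Jordan, M. I. (2026). Always-on experimentation. arXiv:2609.38695.

Tarone, R. E. (1990). A modified Bonferroni method for discrete data. *Biometrics* 46.

Tian, J. and Ramdas, A. (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *NeurIPS*.

Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Stat. Methods Med. Res.* 30.

Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

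Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. *AISTATS*.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* 114.

Zrnic, T., Ramdas, A. and Jordan, M. I. (2021). Asynchronous online testing of multiple hypotheses. *J. Mach. Learn. Res.* 22.

## Appendix A: Proofs

Throughout, $y_i=2^{-i}$.

### A.1 Proofs for online FWER control

**Proof of Theorem 3.1.** For $t\in\mathcal H_0$, let $N^0_t(y)$ count the true nulls $s<t$ with $p_s\le y$. Define the payment
$$c_t=\sum_i\mathbf 1\{p_t\le y_i\}\,w_i\big(1+N_t^0(y_i)\big).$$
For fixed $i$, the true nulls with $p_t\le y_i$ have distinct ranks $1+N^0_t(y_i)$. Hence $\sum_{t\in\mathcal H_0}c_t\le1$, and it suffices to prove
$$\mathbf P(q_t\le a\mid Z_t)\le a\,\mathbf E(c_t\mid Z_t).$$

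Condition on $Z_t$. By (P2), $1+N^0_t(y_i)=\ell_i(p_t)$ for a nonincreasing function $\ell_i$. Let
$$A=\Big\{u\in(0,1]:\ u\le a\sum_i(F_t(y_i)-u)_+\,w_i(\ell_i(u))\Big\}.$$
Since $N_t\ge N_t^0$ and $G_t(0)=0$, the event $q_t\le a$ implies $p_t\in A$ almost surely.

Fix $u\in A$. On $\{p_t>u\}$ we have $w_i(\ell_i(p_t))\ge w_i(\ell_i(u))$. If $F_t(y_i)>u$, then $y_i>u$, and (P1) gives $G_t(y_i)\ge G_t(u)F_t(y_i)/u$. Therefore
$$
\begin{aligned}
\mathbf E(c_t\mid Z_t)&\ge\sum_{i:F_t(y_i)>u}\big(G_t(y_i)-G_t(u)\big)\,w_i(\ell_i(u))\\
&\ge\frac{G_t(u)}u\sum_i(F_t(y_i)-u)_+\,w_i(\ell_i(u))\ \ge\ \frac{G_t(u)}a .
\end{aligned}
$$
Finally, $\mathbf P(p_t\in A\mid Z_t)\le\sup_{u\in A}G_t(u)$, because $A$ is contained in the increasing union of the intervals $[0,u]$, $u\in A$. ∎

**Proof of Corollary 3.1.** Fix $t\in\mathcal H_0$, and let $D_t$ be the event that $p_s>\alpha\gamma_s$ for all true nulls $s<t$. Given $Z_t$, the indicators of $D_t$ and of $\{p_t>\alpha\gamma_t\}$ are nondecreasing functions of $p_t$. They are therefore nonnegatively correlated. Since $G_t(x)\le x$,
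$$\mathbf P(D_t,\ p_t>\alpha\gamma_t)\ge(1-\alpha\gamma_t)\,\mathbf P(D_t).$$
By induction, the FWER of OB is at most $1-\prod_t(1-\alpha\gamma_t)=\alpha-\alpha'$. Now add (5) with $a=\alpha'$. ∎

**Proof of Theorem 3.2.** For $t\in\mathcal H_0$, let $\sigma_{t,i}$ be the first time $\tau\ge\sigma_t$ at which $p_t\le y_i$. This is a stopping time. When it is finite, the jump condition gives $M_t(\sigma_{t,i})\le\kappa_t/y_i$.

For fixed $i$, order the true nulls by $\sigma_{t,i}$, breaking ties by index. Let $\ell_{t,i}$ be the rank of $t$, and put
$$c_{t,i}=w_i(\ell_{t,i})\,\mathbf 1\{\sigma_{t,i}<\infty\},\qquad c_t=\sum_ic_{t,i}.$$
The variable $c_{t,i}$ is known at time $\sigma_{t,i}$, and $\sum_{t\in\mathcal H_0}c_t\le1$. Define
$$Y_t(\tau)=\sum_i\mathbf 1\{\sigma_{t,i}\le\tau\}\,c_{t,i}\,\frac{y_i}{\kappa_t}\,M_t(\tau).$$
This process is adapted. It is right-continuous because only finitely many terms are nonzero on a bounded time interval.

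Optional stopping, applied to each term from time $\sigma_{t,i}$, gives $\mathbf EY_t(\nu)\le\mathbf Ec_t$ for every bounded stopping time $\nu$. Stop at the first exceedance of $b$, truncated at a time tending to infinity. This gives $\mathbf P(\sup Y_t>b)\le\mathbf Ec_t/b$. Letting $b\uparrow1/a$, we obtain
$$\mathbf P(\sup Y_t\ge1/a)\le a\,\mathbf Ec_t. \tag{7}$$

Now fix $\tau\ge\sigma_t$, and let $I=\{i:y_i/\kappa_t>p_t\}$, a finite set. If $I$ is empty, then $q_t=\infty$. Otherwise, there are times $v\in[\sigma_t,\tau]$ at which $M_t(v)$ is arbitrarily close to $1/p_t$. Once it is close enough, $\sigma_{t,i}\le v$ for all $i\in I$.

Every true null ranked before $t$ at threshold $y_i$ is counted in $N_t(y_i)$ at time $\tau$. Thus $\ell_{t,i}\le1+N_t(y_i)$ for $i\in I$, and
$$\sup Y_t\ \ge\ \frac1{p_t}\sum_{i\in I}\frac{y_i}{\kappa_t}\,w_i\big(1+N_t(y_i)\big)\ \ge\ \frac1{q_t}.$$
This holds for every $\tau$. Summing (7) over $t\in\mathcal H_0$ completes the proof. ∎

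**Proof of Proposition 3.1.** Suppose that the controls have no event. Each $p_t$ is then the smallest attainable value given its margins, so $p_t>\alpha_t$ implies $F_t(\alpha_t)=0$. Until the first rejection, $\alpha_T$ therefore equals the deterministic solution of
$$a_T=\alpha\gamma_T+\frac1h\sum_{t=1\vee(T-h)}^{T-1}a_t.$$
We have $a_T\ge\alpha\gamma_1/h$ for $T\le h+1$, and then for all $T$ by induction. Almost surely, some $t$ has $A_t=n$, and hence $p_t=\binom{2n}n^{-1}\le a_t$. So a rejection occurs.

In the numerical example, $a_T=\alpha\sum_{t\le T}\gamma_t>0.03$ for $T\ge3$. At least five treated events against none give $p_t<0.0297$, and $\mathbf P(A_t\ge5)>0.00343$. The FWER is thus at least $0.99^{100}(1-0.99657^{998})>0.35$. ∎

**Proof of Proposition 3.2.** For part 1, apply Lemma A.1 below with $x=y_i$ and $\ell=1+N_t(y_i)$, where $i$ attains the minimum in (1). For part 2, the bound on $p_t$ forces $H_t$ to be false, so $1+N_t(x)\le s$. Apply the lemma with $\ell=s$. ∎

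### A.2 Proofs for the price of dependence

**Proof of Theorem 3.3.** Write $S=S(\varphi)$. The case $S=0$ is trivial.

*Upper bound.* Let $0<S<1$. Then $w_i(\ell)=2^i\varphi_i(\ell)/S$ is a spending array, and $\varphi_i(\ell)\le Sy_i$. If $0<p_t\le\varphi_i(\ell)$ with $\ell=1+N_t(y_i)$, then
$$W_t(p_t)\ge(1-S)\,y_i\,w_i(\ell)\ge p_t\,\frac{1-S}S .$$
Thus every rejection has $q_t\le S/(1-S)$. Theorems 3.1 and 3.2 give part 1.

*Lower bound, step 1: blocks.* A block of size $b$ with parameter $\theta\in[0,1)$ is built from independent uniform variables $U,V_1,\dots,V_b$. Its $p$-values are
$$p_j=U\ \text{ if }U>\theta,\qquad p_j=\theta V_j\ \text{ if }U\le\theta.$$
In the second case we say that the block *bursts*. Each $p_j$ is uniform.

A stream of independent blocks belongs to $\mathcal M_P$. Indeed, let $Z_j$ consist of the other blocks and of the variables $V_{j'}$, $j'\ne j$. It is independent of $p_j$, so (P1) holds. Moreover, $p_{j'}$ equals $\theta V_{j'}$ when $p_j\le\theta$ and equals $p_j$ otherwise, so (P2) holds.

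The stream can also be realized in $\mathcal M_S$. Launch the $n$-th block at time $n$. Its processes follow one Brownian motion started at $1$, until it hits $0$ or $1/\theta$. At $0$ they are absorbed. From $1/\theta$ they follow independent Brownian motions absorbed at $0$. Use deterministic time changes to complete both stages by time $n+1/2$. The resulting processes are continuous nonnegative supermartingales.

For a Brownian motion started at $x$ and absorbed at $0$, the ratio of $x$ to its maximum is uniform. Hence the $p$-values at time $n+1/2$ have the law above. The remaining steps apply to both settings.

*Step 2: the stream.* Fix $\delta\in(0,1/4]$ and an integer $D\ge6$. For a *cell* $(i,k)$ of nonnegative integers, put
$$e_{ik}=\min\big(1,\ 2^{i+k}\varphi_i(2^k)\big),\qquad S'=\sum_{i,k}e_{ik}.$$
By monotonicity, $S\le\sum_{i,k}2^{i+k}\varphi_i(2^k)$. Hence $S'\ge\min(1,S)$, and $S'=\infty$ if $S=\infty$.

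Choose a residue class $\Gamma$ of $(i,k)$ modulo $D$ with $\sum_\Gamma e_{ik}\ge S'/D^2$. List its cells in nondecreasing order of $2i+k$. For each cell, append $\lceil\delta2^i\rceil$ blocks with
$$b=\lceil2^{k-1}\rceil,\qquad\theta=\delta2^{-i}e_{ik}.$$
Some block bursts with probability at least $1-\exp(-\delta^2S'/D^2)$.

Condition on a given block, in cell $(i,k)$, being the first to burst. Its variables $V_j$ remain independent and uniform. Each earlier block has a single common $p$-value, which is at most $y_i$ with conditional probability at most $y_i$.

*Step 3: the burst contains a small $p$-value.* We have $\varphi_i(2^k)\ge\theta/(\delta2^k)$. The probability that all $p$-values of the block exceed $\varphi_i(2^k)$ is therefore at most
$$\big(1-1/(\delta2^k)\big)_+^{\,b}\le e^{-1/(2\delta)}.$$

*Step 4: earlier blocks contribute little to the count.* Let $X$ be the number of $p$-values at most $y_i$ in earlier blocks. Write $U'$ and $b'$ for the common value and the size of such a block. If $X>2^{k-1}$, then
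$$\sum_{\text{earlier blocks}}\mathbf 1\{U'\le y_i\}\min\big(1,b'/2^{k-1}\big)\ge1.$$
We bound the expectation of this sum. Earlier blocks of the same cell contribute at most $(\lceil\delta2^i\rceil-1)2^{-i}\le\delta$.

An earlier cell $(i',k')$ has at most $2^{i'}$ blocks, each of size at most $2^{k'}$. With $u=i-i'$ and $v=(i+k)-(i'+k')$, it contributes at most
$$2^{i'-i}\min\big(1,2^{k'-k+1}\big)\le2\cdot2^{-\max(u,v)}.$$
The pair $(u,v)$ determines the earlier cell and lies in $(D\mathbb Z)^2\setminus\{0\}$. The chosen order gives $u+v\ge0$. Hence $\max(u,v)=Dn$ for some $n\ge1$, and at most $4n+1$ pairs have this maximum. By Markov's inequality,
$$\mathbf P(X>2^{k-1})\le\delta+2\sum_{n\ge1}(4n+1)2^{-Dn}.$$

*Step 5: conclusion.* If $X\le2^{k-1}$, every test $t$ in the bursting block satisfies
$$1+N_t(y_i)\le X+b\le\lfloor2^{k-1}\rfloor+\lceil2^{k-1}\rceil=2^k.$$
A $p$-value at most $\varphi_i(2^k)$ is then rejected. Summing over the possible first bursting blocks gives
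$$V(\varphi)\ge\Big(1-\delta-e^{-1/(2\delta)}-2\sum_{n\ge1}(4n+1)2^{-Dn}\Big)\Big(1-e^{-\delta^2S'/D^2}\Big).$$

For $\delta=1/4$ and $D=6$, the first factor exceeds $0.45$ and the second is at least $\min(1,S)/577$. This proves part 2. If $S=\infty$, the second factor equals $1$. Letting $\delta\to0$ and $D\to\infty$ proves part 3. ∎

**Proof of Theorem 3.4.**

*Part 2.* Rule (6) is the counting rule with $\varphi_i(\ell)=c/(2^i\ell L(2^i\ell))$. By (3), $S(\varphi)$ is finite exactly when $\sum_nn/L(2^n)$ is finite. It is also proportional to $c$. Apply Theorem 3.3.

*Part 1, necessity.* Since $\hat m_t\le t$, we have $\alpha_t\ge c/(tL(t))$. If $\sum_n1/L(2^n)=\infty$, these lower bounds are not summable. For i.i.d. uniform $p$-values, the second Borel–Cantelli lemma then gives FWER $1$.

*Part 1, sufficiency.* Removing the false nulls from the counts can only raise the levels, so we may assume that all nulls are true. Let $G_t$ be the distribution function of $p_t$. Take $c\le1$ and put $x_n=c/(2^nL(2^n))\le2^{-n}$. A rejection of $H_t$ implies that, for some $n\ge0$, both $\hat m_t<2^{n+1}$ and $p_t\le x_n$.

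Fix $n$, and set $f_t=G_t(x_n)/x_n\le1$ and $\Lambda_t=\sum_{s<t}f_s$. Uniform conservativeness gives $\mathbf EN_t(y_i)\ge y_i\Lambda_t$ for $i\le n$.

The event $\hat m_t<2^{n+1}$ requires $N_t(y_i)<2^{n+1-i}$ for some $i\le n$. When $\Lambda_t\ge2^{n+2}$, this bound is at most half the mean. Chernoff's inequality gives $\mathbf P(\hat m_t<2^{n+1})\le g(\Lambda_t)$, where
$$g(x)=\mathbf 1\{x<2^{n+2}\}+\sum_{i=0}^ne^{-y_ix/8}.$$
The function $g$ is nonincreasing, and $\Lambda_{t+1}-\Lambda_t=f_t\le1$. Hence
$$\sum_tf_t\,g(\Lambda_t)\le g(0)+\int_0^\infty g\le(n+2)+2^{n+2}+2^{n+4}\le22\cdot2^n.$$
By independence of $p_t$ and $\hat m_t$, the FWER is at most $\sum_n22\cdot2^nx_n=22c\sum_n1/L(2^n)$.

*Part 3.* Fix $i\ge1$, $y=2^{-i}$, $x=c/(2^iL(2^i))$ and an integer $m\ge1/\min(x,y)$. On an event of probability $1-y$, draw $J$ uniformly from $\{1,\dots,m\}$. Draw $p_J$ uniformly from $(0,(1-y)/m)$, and the other $m-1$ values uniformly from $(y,1)$.

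Restricted to this event, each $p$-value has a sub-probability density at most $1$. On the complement, draw it from the normalized remaining density, so that it is uniform overall. On the first event, $N_J(y)=0$, so $\hat m_J\le2^i$ and $p_J\le x\le\alpha_J$. The FWER is at least $1-2^{-i}$, and $i$ is arbitrary. ∎

### A.3 Proofs for online FDR control

**Proof of Theorem 4.1.** Let
$$f(q)=\sum_{r\ge1}\Big(\frac1r-\frac1{r+1}\Big)\mathbf 1\{q\le\alpha\beta(r)\}.$$
If $q\le\alpha\beta(r)$, then $f(q)\ge1/r$. Every self-consistent set therefore has FDP at most $\sum_{t\in\mathcal H_0}f(q_t)$. Under (S), $q_t$ here denotes the infimum over all times. By (5) and an exchange of sums,
$$\mathbf E\sum_{t\in\mathcal H_0}f(q_t)\le\alpha\sum_r\Big(\frac1r-\frac1{r+1}\Big)\beta(r)=\alpha\sum_k\frac1{kL_\varepsilon(k)}\le\alpha.\qquad∎$$

**Proof of Theorem 4.2.** Take $x$ with $R_x-S_x\le\alpha R_x$, so that $R_x\le s/(1-\alpha)$. It suffices to show that the expected number of true discoveries is at least
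$$S_{x/K}-\frac{\eta s}{1-\alpha}. \tag{8}$$
We may assume $S_{x/K}\ge1$. Call a hypothesis *strong* if $p_t\le x/K$, and let $r=R_{x/K}$ be the number of strong hypotheses.

If $x\le1/m$, apply Lemma A.1 with threshold $1$ and $\ell=m$. Every strong hypothesis has $q_t\le4\kappa L_\varepsilon(2m)/K\le\alpha\beta(1)$ and is rejected. This holds in both settings.

Now let $x>1/m$. Among the $R_x$ hypotheses with $p_t\le x$, let $\ell_j$ be the arrival position of the $j$-th strong one. For that hypothesis, Lemma A.1 gives
$$q_t\le\frac{4\kappa\ell_jL_\varepsilon(2m^2)}K=\frac{\alpha\eta\,\ell_j}{L_\varepsilon(2m^2)}.$$
If $\ell_j\le j/\eta$ for all $j$, this is at most $\alpha\beta(j)$. By induction on $j$, all strong hypotheses are then rejected.

With $\ell_0=0$, the gaps $\ell_j-\ell_{j-1}$ are exchangeable with mean $(R_x+1)/(r+1)\le R_x/r$. Their averages $\ell_j/j$ form a nonnegative reverse martingale. The maximal inequality gives
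$$\mathbf P\big(\max_j\ell_j/j>1/\eta\big)\le\frac{\eta R_x}r\le\frac{\eta s}{(1-\alpha)S_{x/K}},$$
which proves (8).

Under (S), the same bound on $q_t$ holds with $R_x$ in place of $\ell_j$. If $r\ge\eta R_x$, the strong hypotheses form a self-consistent set and are all rejected. Otherwise $S_{x/K}\le r<\eta s/(1-\alpha)$, and (8) is negative. ∎

### A.4 Auxiliary lemma and examples

**Lemma A.1.** *Use the standard array, and let test $t$ have granularity $\kappa$. If $x\in(0,1]$, $\ell\ge1+N_t(x)$ and $p_t\le x/(4\kappa)$, then*
$$q_t\le4\kappa\,\ell\,L_\varepsilon(2\ell/x)\,\frac{p_t}x .$$

*Proof.* Choose $i$ with $x/2<y_i\le x$. Then $F_t(y_i)-p_t\ge x/(4\kappa)$. Also, $w_i(1+N_t(y_i))\ge w_i(\ell)\ge1/(\ell L_\varepsilon(2\ell/x))$. Keep only this term in (2). ∎

**Verification of Examples 2.1–2.3.** In each case, we choose $Z_t$ so that, under $H_t$, the conditional law of $p_t$ has a nondecreasing density with respect to the reference law $F_t$. Then $G_t/F_t$ is nondecreasing where defined. For $x\le y$ this gives $F_t(y)G_t(x)\le F_t(x)G_t(y)\le xG_t(y)$, which is (P1).

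*Example 2.1.* Among the controls used by test $t$, assign the events to the first $B_t$ elements of an independent uniform ordering. Let $Z_t$ consist of $A_t+B_t$, this ordering, the other controls and the other treated counts. Given $Z_t$, the law of $A_t$ is the hypergeometric law tilted by $\psi^{A_t}$, where the odds ratio $\psi$ is at most $1$. The $p$-value is strictly decreasing in $A_t$, so its density is nondecreasing.

As $p_t$ increases, $B_t$ increases, and every $B_s$ is nondecreasing. Finally, $p_s$ is nondecreasing in $B_s$, because a hypergeometric variable increases stochastically with the number of draws. This proves (P2).

*Example 2.2.* Generate the points in $E_t$ as the first $A_t$ and the first $B_t$ terms of independent i.i.d. sequences with laws $\Lambda_1(\cdot\mid E_t)$ and $\Lambda_0(\cdot\mid E_t)$. Let $Z_t$ consist of these sequences, the sum $A_t+B_t$, and both processes outside $E_t$. Given $Z_t$, $A_t$ is binomial with success probability at most $1/2$, which gives the density condition.

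Increasing $p_t$ removes treated points and adds control points. Neither operation can decrease any $p_s$, so (P2) holds.

*Example 2.3.* Take $Z_t=(X_s-\rho_{st}X_t)_{s<t}$, where the $X_s$ are the statistics and $\rho_{st}\ge0$ their correlations. This is independent of $X_t$, and each $X_s$ is nondecreasing in $X_t$ given $Z_t$. The density of $p_t$ is nondecreasing when $\mu_t\le0$. ∎

**Verification of Example 4.1.** Write $X_t=\mu_t+\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_t$ with i.i.d. standard normal $\xi_t$, and put $\lambda=\sqrt{2\log m}$. Choose $r'<r$ with $r'+\theta>\sqrt{(1-\rho)b}$. The threshold $\sqrt\rho\,\xi_0+r'\lambda$ retains a fraction $1-o_{\mathbf P}(1)$ of the signals. The expected number of nulls above it is at most $m^{1-(r'+\theta)^2/(1-\rho)}=o(s)$. Hence $\mathrm{TDP}^*\to1$ in probability.

Take $\eta=1/\log m$, so that $\log K=O(\log\log m)$. A $p$-value window $(x/K,x]$ corresponds to an interval $[z,z')$ of statistics. The Gaussian hazard rate at $z$ is at least $z$. Thus $z'-z\le2\log K/(r\lambda)\to0$ when $z\ge r\lambda/2$, and $z'\le r\lambda/2+o(1)$ otherwise. The Glivenko–Cantelli theorem for the $\xi_t$ of the signals gives $\Delta(K)\to0$ in probability. Theorem 4.2 now shows that the power tends to $1$.

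If $r<r''<\sqrt b$, all but a vanishing fraction of the signals have $p_t\ge m^{-r''^2}$. To reject one of these, the Benjamini–Hochberg procedure must make at least $m^{1-r''^2}$ rejections, so its FDP is $1-o(1)$. Its FDR is at most $\alpha$ in this model (Benjamini and Yekutieli, 2001). This event therefore has probability at most $\alpha+o(1)$. ∎

**Proof of Proposition 5.1.** Let $k_m=\lceil(1+\delta/2)\log m/\log\log m\rceil$. Since $\mathbf P(\mathrm{Poisson}(1)\ge k)\le1/k!$ and $m/k_m!\to0$, all null counts are below $k_m$ with probability tending to $1$. On this event, all null $p$-values exceed $x=2^{-k_m-B}$.

A signal with count $k$ has $p_t\le(k+B+1)^B2^{-k-B}$. Its granularity is at most $k+B+1$, because consecutive upper tails of $\mathrm{Bin}(n,1/2)$ have ratio at most $n+1$. By Proposition 3.2, it is rejected if
$$2^{k-k_m}\ge\frac{4s}\alpha\,(k+B+1)^{B+1}\,L_\varepsilon\big(s\,2^{k_m+B+1}\big).$$
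For each fixed $B$, this holds for all $k\ge(1+\delta)\log m/\log\log m$ once $m$ is large. The law of $B$ does not depend on $m$, so the claim follows. ∎
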